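# The Worst-Case Cost of Top-K with Residual Accumulation: Tight Round Complexity for Arbitrary Servers in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-$K$ makes the smallest one-round error of any sparsifier, and adaptive compression schemes treat it as the accurate but expensive option. We show that, over a whole training run with residual accumulation, the worst-case ranking is reversed. We fix the clients and let the server be an arbitrary randomized algorithm that broadcasts one model per round. Consider $L$-smooth nonconvex problems with initial gap $\Delta$, gradient dissimilarity $\zeta$, martingale-difference gradient noise of variance $\sigma^2$, $N\ge2$ clients, and compression ratio $\kappa=d/K\ge2$. For small $\epsilon$ and large dimension $d$, the minimax number of rounds to reach expected gradient norm $\epsilon$ with Top-$K$ clients is

$$
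\Theta\!\left(L\Delta\Big(\frac{\kappa}{\epsilon^2}+\frac{\kappa\zeta+\sqrt\kappa\,\sigma}{\epsilon^3}+\frac{\sigma^2}{N\epsilon^4}\Big)\right).
$$

Plain SGD attains this bound, so no server-side technique removes the $\epsilon^{-3}$ term. If the clients instead use Random-$K$ or Periodic-$K$ on a common, data-independent fraction $p$ of the rounds, with shared seeds, the first two terms are capped at $\kappa/(p\epsilon^2)$. The resulting bound is again tight up to absolute constants, provided $\ln(1+\zeta/\epsilon)\le L\Delta/\epsilon^2$. The lower bound extends, with a loss of a factor $N$, to clients that select their strategies independently and adaptively.

## I. Introduction

Uplink traffic limits federated learning (FL), including the variants of federated knowledge distillation (FedKD) in which clients upload model updates [1], [2]. A common remedy is to send $K$ of the $d$ gradient entries and keep the others in a residual that is added to the next gradient [3]–[5]. The entries can be chosen by magnitude (Top-$K$), at random (Random-$K$), or in cycles (Periodic-$K$).

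Liu et al. [1] let every client choose among these three strategies with a bandit rule, called ASCEND, while the server performs averaging, distillation and rollback. They regard Top-$K$ as the most informative strategy and use it as the fallback when training becomes unstable. Their convergence theorem assumes a common bound on the residuals, so it does not distinguish the strategies. Analyses based on contraction do not distinguish Top-$K$ from Random-$K$ either, since both have contraction parameter $K/d$. A comparison under one particular server would leave open whether a better server changes the outcome.

**Key Question:** When the server makes the best possible use of what it receives, how does the number of training rounds depend on the strategies that the clients select?

We answer this question in the worst case, for smooth nonconvex objectives in high dimension. The obstacle for Top-$K$ is that a client ranks entries by their local size. Large local entries may cancel across clients, and the entries that matter for the global objective then wait behind them. We prove that no choice of broadcast models avoids this wait.

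Our contributions are as follows.

- **A lower bound for every server.** We prove a lower bound for the Top-$K$ operator itself, with no span or zero-respecting restriction on the server (Theorem 3). With exact gradients and two heterogeneous clients, it is already of order $\kappa\zeta L\Delta/\epsilon^3$.
- **Matching upper bounds.** SGD attains the Top-$K$ rate under arbitrary adaptive switching, with no assumption on the residuals (Theorem 1). A different server does better when enough rounds use a data-independent sparsifier (Theorem 2).
- **The value of mixing strategies.** For mixtures with a common schedule and shared seeds, we determine the minimax round complexity up to absolute constants, for every mixing fraction $p\in[0,1]$, provided $\zeta/\epsilon$ is at most exponential in $L\Delta/\epsilon^2$ (Theorem 4). With exact gradients, Top-$K$ needs $\Theta(1+\zeta/\epsilon)$ times as many rounds as Random-$K$ or Periodic-$K$.
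- **Other client memories.** In high dimension, Top-$K$ needs $\Omega(\kappa L\Delta/\epsilon^2)$ rounds after any deterministic coordinatewise preprocessing common to all clients (Corollary 1). This covers momentum and EF21.

Section II discusses earlier work, and Section III defines the model. Section IV gives the upper bounds, and Section V gives the lower bound and the minimax theorem. Section VI describes the scope of the results, and Section VII concludes. The proofs are in the Appendix.

## II. Related Work

### A. Gradient Compression with Residual Accumulation

Residual accumulation, also called error feedback, was introduced to distributed training in [3] and analyzed in [5], [6]. The closest upper bound is due to Stich [7], who obtained the rate displayed in the abstract for SGD with a contractive compressor. He noted that its dependence on $\zeta$ might come from the proof technique or might be intrinsic. He also showed that this dependence disappears when all clients apply the same linear compressor, which includes Random-$K$ with a shared seed. Theorem 1 is a modest extension of his bound to switching rules that include Periodic-$K$.

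EF21 [8] and EControl [9] avoid the dissimilarity assumption by changing what the clients compress. Our decoder keeps the clients' residual rule. It reuses old coordinate values, as the Random-$K$ estimator of [10] does without residuals, and its analysis uses the error recursion of [8]. Adaptive sparsity levels are studied in [11], and the growth of Top-$K$ residuals is discussed in [12].

### B. Lower Bounds

Huang et al. [13] proved a lower bound of order $L\Delta(\kappa/\epsilon^2+\sigma^2/(N\epsilon^4))$ for zero-respecting algorithms and a worst-case contractive compressor. Their hard compressor is a random sparsifier, and the lower bound of Tyurin [14] also concerns random sparsifiers. Such arguments do not apply to Top-$K$, which sees the vector before choosing its support. Berg Thomsen et al. [15] give tight method-specific rates for strongly convex problems. They also show that classical error feedback can cycle on heterogeneous data under adversarial compressor responses. We know of no earlier $\epsilon^{-3}$ lower bound for Top-$K$ with residual accumulation that holds for all servers.

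Our construction builds on the nonconvex chains of Carmon et al. [16] and Arjevani et al. [17]. From them and from [18] we take the ideas of random hidden directions, soft projection, and a smooth indicator of progress. We add a block of coordinates that is reused at every link of the chain and whose gradient stays bounded independently of the chain length. We also give a simulation argument that controls the information carried by the Top-$K$ indices.

## III. System Model and Preliminaries

### A. Objective and Assumptions

There are $N\ge2$ clients that share a model $\omega\in\mathbb R^d$. The objective is

$$
F(\omega)=\frac1N\sum_{n=1}^N f_n(\omega)+h(\omega),
$$

where $f_n$ is the loss of client $n$ and $h$ is known to the server. Ordinary FL has $h=0$. For one FedKD prototype, $h$ is the distillation loss, treated as a fixed function as in the analysis of [1]. Our lower bounds use $h=0$. Norms are Euclidean unless marked otherwise.

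**Assumption 1 (Smoothness and Gap).** The functions $F,f_1,\dots,f_N$ have $L$-Lipschitz gradients, and $F(0)-\inf F\le\Delta$.

**Assumption 2 (Dissimilarity).** For all $\omega$, we have $\frac1N\sum_n\|\nabla f_n(\omega)-\nabla F(\omega)\|^2\le\zeta^2$.

**Assumption 3 (Gradient Noise).** In round $t$, client $n$ obtains $g_t^n=\nabla f_n(\omega_t)+\xi_t^n$. The noise $\xi_t^n$ is a function of the past, including $\omega_t$, and of a fresh seed independent of all other seeds. Given the past, it has mean zero and second moment at most $\sigma^2$.

An *instance* is a choice of losses and noise satisfying these assumptions.

### B. Gradient Compression with Residual Accumulation

Client $n$ starts with $e_0^n=0$. In round $t$ it chooses a set $I_t^n$ of $K$ indices and computes

$$
u_t^n=e_{t-1}^n+g_t^n,\qquad \hat g_t^n=u_t^n\odot\mathbf 1_{I_t^n},\qquad e_t^n=u_t^n-\hat g_t^n. \tag{1}
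$$

It uploads $(\hat g_t^n,I_t^n)$. Put $\kappa=d/K$, and assume $\kappa\ge2$. The three strategies are as follows.

- **Top-$K$** takes the $K$ entries of $u_t^n$ of largest magnitude, breaking ties by index.
- **Random-$K$** takes a uniform $K$-subset, drawn afresh after the strategies of the round have been chosen.
- **Periodic-$K$** groups its calls into cycles of $\lceil\kappa\rceil$ calls, each cycle covering all coordinates. Its sets depend only on a seed and on the number of earlier calls.

A *policy* chooses the strategies. It may use private randomness, server feedback, and all losses, gradients and messages observed so far, including the current gradients. A policy is *synchronized* if all clients use the same strategy in each round and share their Random-$K$ and Periodic-$K$ seeds. Using Top-$K$ throughout is a synchronized policy.

### C. Servers and Round Complexity

A *server* is any measurable randomized algorithm that broadcasts a model $\omega_t$ in each round and outputs $\hat\omega$ after $T$ rounds. It knows $h$ and all problem parameters. It sees the messages and the selected strategies, and in the lower bounds it may also see the exact losses $f_n(\omega_t)$. Server-side momentum, learning-rate schedules, distillation and model rollback are all permitted.

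For a given policy, $T^*(\epsilon)$ is the least $T$ for which some server achieves $\mathbb E\|\nabla F(\hat\omega)\|\le\epsilon$ on every instance. We assume $\epsilon^2\le L\Delta$ and write

$$
M=\frac{L\Delta}{\epsilon^2},\qquad V=\frac{\sigma^2}{N\epsilon^2},\qquad R_0=\kappa+\frac{\kappa\zeta}{\epsilon}+\frac{\sqrt\kappa\,\sigma}{\epsilon},\qquad R_p=\min\Big\{R_0,\frac\kappa p\Big\}\quad(0<p\le1).
$$

The letters $c,C$, with or without subscripts, denote positive absolute constants.

## IV. Convergence under Heterogeneous Compression

### A. Arbitrary Strategy Selection

A single call of Periodic-$K$ need not shrink the residual. Nevertheless, all three strategies contract a common weighted norm, which gives the following bound.

**Lemma 1 (Residual Bound).** For every policy and client, under the server of Theorem 1,

$$
\sum_{t=1}^T\mathbb E\|e_t^n\|^2\le512\kappa^2\sum_{t=1}^T\mathbb E\|\nabla f_n(\omega_t)\|^2+32\kappa\sigma^2T .
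$$

**Theorem 1 (SGD under Any Policy).** Let $\omega_1=0$ and

$$
\omega_{t+1}=\omega_t-\eta\Big(\frac1N\sum_n\hat g_t^n+\nabla h(\omega_t)\Big),\qquad \eta=\frac1{128L(R_0+V)} .
$$

Let $\hat\omega$ be uniform on $\omega_1,\dots,\omega_T$. Under Assumptions 1–3, every policy gives $\mathbb E\|\nabla F(\hat\omega)\|^2\le\epsilon^2$ whenever $T\ge2048\,M(R_0+V)$.

### B. Decoding with Probe Rounds

For $0<p\le1$, call a policy *$p$-probing* if it has one of the following forms.

1. In each round, a fresh coin of bias $p$ forces the client to use Random-$K$, and the server knows the outcome. Coins and sets may be shared among clients or independent.
2. Each client uses Periodic-$K$ exactly in the rounds divisible by $\lceil1/p\rceil$.

These are the *probe rounds*. Subject to this, the choices in the other rounds are arbitrary. A coordinate is *probed* when it is sent in a probe round.

The values received between two probes of a coordinate add up to an exact sum of gradient entries. The endpoints of this sum do not depend on the noise. Algorithm 1 uses these two facts.

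> **Algorithm 1: Probe decoding**
>
> Set $Q=\lceil8\kappa/p+24V\rceil$, $B=\lceil64M\rceil$ and $B_0=\lceil2\log_2(1+\zeta/\epsilon)\rceil$. Initialize $x=0$ and tables $Y^n=0\in\mathbb R^d$.
>
> For each epoch $k=1-B_0,\dots,B$:
>
> 1. Broadcast $x_k=x$ for $3Q$ rounds.
> 2. For every $(n,i)$ probed in both the first and the last $Q$ rounds, let $t'$ and $t''$ be its first probes in those windows. Set $Y^n(i)=\frac1{t''-t'}\sum_{t'<t\le t''}\hat g_t^n(i)$.
> 3. If $k\ge1$, set $x=x_k-\frac1{4L}\big(\frac1N\sum_nY^n+\nabla h(x_k)\big)$.
>
> Output a uniformly random element of $x_1,\dots,x_B$.

**Theorem 2 (Convergence of Probe Decoding).** Under Assumptions 1–3 and any $p$-probing policy, Algorithm 1 gives $\mathbb E\|\nabla F(\hat\omega)\|^2\le\epsilon^2$ in

$$
O\big((M+\ln(1+\zeta/\epsilon))\,(\kappa/p+V)\big)
$$

rounds.

## V. A Lower Bound for Every Server

We construct an objective that forces the server to find order $M$ hidden vectors, one after another, in the same block of coordinates. Each search needs a constant fraction of that block to be transmitted. We then show that Top-$K$ transmits the block slowly.

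### A. The Hard Objective

In any dimension, put

$$
q(x)=\sqrt{1+\|x\|^2}-1,\qquad \rho(x)=\nabla q(x)=\frac{x}{\sqrt{1+\|x\|^2}} .
$$

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. Let $\gamma=\max\Gamma'$ and $\beta=10+40\gamma$.

The variables are a *key block* $y\in\mathbb R^m$ and *lock blocks* $z_1,\dots,z_J\in\mathbb R^\ell$. Given unit vectors $\theta_j\in\mathbb R^m$ and $v_j\in\mathbb R^\ell$, define

$$
a_j=\langle v_j,\rho(z_j)\rangle,\qquad b_j=\langle\theta_j,\rho(y)\rangle,\qquad \pi_j=\Gamma(a_j),\qquad\pi_0=1,
$$

$$
w_j=\pi_{j-1}\prod_{k=j}^J(1-\pi_k),\qquad H_j=b_j+\Gamma(b_j)(1+a_j),
$$

$$
\Phi(y,z)=q(y)+\sum_{j=1}^J\Big(q(z_j)-\beta\big(a_j-\tfrac14\big)_+^2\Big)-5\sum_{j=1}^Jw_jH_j. \tag{2}
$$

Think of lock $j$ as open when $a_j$ is large. The weights $w_j$ select the lock following the last open one, and the term $H_j$ pulls $y$ toward the key $\theta_j$. The gradient exposes $v_j$ only when $b_j>\frac12$. Once the lock is open, the term with coefficient $\beta$ holds it open, and $y$ can move on to the next key.

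**Lemma 2 (Properties of $\Phi$).** There is an absolute constant $C_0\ge1$ such that the following hold for all dimensions and all unit vectors $\theta_j,v_j$.

1. $\nabla\Phi$ is $C_0$-Lipschitz, and $\Phi(0)-\inf\Phi\le C_0J$.
2. $\|\nabla_y\Phi\|\le C_0$ everywhere.
3. If $a_J\le\frac14$, then $\|\nabla\Phi\|\ge\frac14$.
4. At a point where $a_k\le\frac14$ for all $k\ge j$, the value and gradient of $\Phi$ are unchanged if all $\theta_k,v_k$ with $k>j$ are replaced by zero. If also $b_j\le\frac12$, then $v_j$ may be replaced by zero as well.

Choose $J=\lfloor M/(64C_0^2)\rfloor$, $m=\lfloor d/4\rfloor$ and $\ell=\lfloor d/(4J)\rfloor$. Let $\omega'$ consist of the first $m+J\ell$ coordinates of $\omega$, and set

$$
F(\omega)=\frac{64C_0\epsilon^2}{L}\,\Phi\Big(\frac{L\omega'}{8C_0\epsilon}\Big). \tag{3}
$$

Then $F$ is $L$-smooth with gap at most $\Delta$, and its gradient is $8\epsilon\nabla\Phi$. From now on, $a_j$ and $b_j$ are evaluated at the rescaled point. The vectors $\theta_j,v_j$ are drawn independently and uniformly from their unit spheres.

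### B. Traffic on the Key Block

At least $d/2$ coordinates do not enter $F$. We call them *decoys*. We use one of three instances, according to which term of $R_0$ is largest.

- **Plain instance** (term $\kappa$). Here $f_n=F$ and there is no noise.
- **Drift instance** (term $\kappa\zeta/\epsilon$). There is no noise, and $f_n(\omega)=F(\omega)+\lambda_n\sum_{i\text{ decoy}}\omega(i)$. For $\lfloor N/2\rfloor$ clients, $\lambda_n=\zeta/\sqrt d$. For the others, $\lambda_n=-\frac{\lfloor N/2\rfloor}{\lceil N/2\rceil}\,\zeta/\sqrt d$.
- **Noise instance** (term $\sqrt\kappa\sigma/\epsilon$). Here $f_n=F$, and we fix $K$ decoys. At each client, each of these receives an independent symmetric noise value $\pm\sigma/\sqrt K$ in round 1 and in each round directly after that client transmits it. All other noise entries are zero.

All three satisfy Assumptions 1–3. We say that a policy has *share at most $p$* if, on every instance, each client's expected number of non-Top-$K$ rounds among the $T$ rounds is at most $pT$.

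**Lemma 3 (Key Traffic).** On the chosen instance, under a policy of share at most $p$, each client sends at most $Cd(1+T/R_p)$ key entries in expectation. If the policy is synchronized, the clients form at most two fixed groups, and clients in the same group always send the same index set.

### C. Cost of Finding a Key

We compare the protocol with an *auxiliary run* that uses the same server, policy and seeds. It passes through phases $1,\dots,J$. In a round of phase $j$, the losses and gradients are computed with all $\theta_k,v_k$, $k>j$, replaced by zero. There are two cases.

- If the broadcast model has $b_j\le\frac12$, then $v_j$ is also replaced by zero and the phase continues.
- Otherwise $v_j$ is retained and the phase ends with this round.

After phase $J$, the true objective is used. Let $R=\lceil R_p\rceil$. A phase is *cheap* if it ends by round $T$, lasts at most $R$ rounds, and the clients together send at most $m/100$ distinct key coordinates during it.

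**Lemma 4 (Cheap Phases Are Unlikely).** If $m\ge100NR$, each phase is cheap with probability at most $e^{-m/40}$.

### D. Round Complexity

**Theorem 3 (Lower Bound).** There are absolute constants $c,C>0$ with the following property. Consider any $T$-round server and any policy of share at most $p\in[0,1]$. Put $\nu=2$ if the policy is synchronized, and $\nu=N$ otherwise. Suppose that

$$
M\ge C\nu,\qquad d\ge C\big(NR_p+M\ln(MR_p)\big),\qquad T\le\frac{c\,MR_p}{\nu}.
$$

Then some instance with $h=0$ has $\mathbb E\|\nabla F(\hat\omega)\|>\epsilon$.

For $p>0$, a *$p$-mixture* is a synchronized $p$-probing policy that uses Top-$K$ in all other rounds. The $0$-mixture is pure Top-$K$.

**Theorem 4 (Minimax Round Complexity).** Let $N\ge2$, $\kappa\ge2$ and $M\ge C$. If $p>0$, assume also that $\ln(1+\zeta/\epsilon)\le M$. With these parameters fixed and $d$ sufficiently large, every $p$-mixture satisfies

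$$
T^*(\epsilon)=\Theta\!\left(\frac{L\Delta}{\epsilon^2}\left(\min\Big\{\frac\kappa p,\ \kappa+\frac{\kappa\zeta}\epsilon+\frac{\sqrt\kappa\,\sigma}\epsilon\Big\}+\frac{\sigma^2}{N\epsilon^2}\right)\right).
$$

The implied constants are absolute, and $\kappa/0=\infty$.

With exact gradients and $\zeta\ge\epsilon$, the theorem reads as follows.

| Clients (shared seeds) | Minimax rounds |
|---|---|
| Top-$K$, or a mixture with $p\le\epsilon/\zeta$ | $\Theta(\kappa\zeta L\Delta/\epsilon^3)$ |
| Mixture with $p\ge\epsilon/\zeta$ | $\Theta(\kappa L\Delta/(p\epsilon^2))$ |
| Random-$K$ or Periodic-$K$ | $\Theta(\kappa L\Delta/\epsilon^2)$ |

The upper bound of [7] holds for every compressor with contraction parameter $K/d$, and Top-$K$ meets it even with the best server. The theorem also gives exploration a purpose beyond estimating bandit rewards. A constant rate of forced Random-$K$ rounds lets the server remove the $\epsilon^{-3}$ term, whatever the clients choose in the remaining rounds.

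The proof applies to other client memories as well.

**Corollary 1 (Coordinatewise Preprocessing).** Replace (1) by any deterministic rule, common to all clients, that computes $u_t^n(i)$ from $g_1^n(i),\dots,g_t^n(i)$, the client's earlier messages, and the broadcasts. Each client sends the Top-$K$ entries of $u_t^n$, except that its first message may be uncompressed. If $M\ge C$ and $d\ge C(N\kappa+M\ln(M\kappa))$, then every server needs $\Omega(\kappa M)$ rounds, even when $\zeta=\sigma=0$.

Thus the $O(\kappa M)$ guarantee of EF21 with exact gradients [8] is optimal in this class when the compressor is Top-$K$ itself.

## VI. Scope of the Results

The results concern the worst case in high dimension. They are compatible with Top-$K$ being faster on particular datasets, and we report no experiments. The server broadcasts one model to all clients and cannot reset or rescale their residuals. For unsynchronized policies, we do not determine the optimal dependence on $N$.

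Assumption 1 bounds the gap of $F$ only, and the drift instance uses this freedom by giving the local losses linear terms. We do not claim the same lower bound when every local gap is also $O(\Delta)$.

The noise instance depends on the previous index set, as Assumption 3 permits. It is needed only for the term $\sqrt\kappa\sigma/\epsilon$, which is at most $\sqrt N(\kappa+V)/2$. Hence, for bounded $N$, Theorem 4 also holds when the noise law may depend only on the current model.

## VII. Conclusion

We determined the worst-case round complexity, in high dimension, of Top-$K$ with residual accumulation and of its synchronized mixtures with Random-$K$ or Periodic-$K$. For Top-$K$, the $\epsilon^{-3}$ term in the known SGD bound reflects information that never reaches the server. Data-independent rounds supply that information, and Theorem 4 shows how many are needed. The convex case and the exact benefit of independent seeds are left open.

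## References

[1] C. Liu, Y. Liu, C. Liu, X. Zhang, and P. Han, "Adaptive heterogeneous compression for resource-efficient federated knowledge distillation," arXiv:2608.15660, 2026.

[2] T. Lin, L. Kong, S. U. Stich, and M. Jaggi, "Ensemble distillation for robust model fusion in federated learning," *NeurIPS*, 2020.

[3] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu, "1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs," *Interspeech*, 2014.

[4] Y. Lin, S. Han, H. Mao, Y. Wang, and W. J. Dally, "Deep gradient compression: Reducing the communication bandwidth for distributed training," *ICLR*, 2018.

[5] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," *NeurIPS*, 2018.

[6] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication," arXiv:1909.05350, 2019.

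[7] S. U. Stich, "On communication compression for distributed optimization on heterogeneous data," arXiv:2009.02388, 2020.

[8] P. Richtárik, I. Sokolov, and I. Fatkhullin, "EF21: A new, simpler, theoretically better, and practically faster error feedback," *NeurIPS*, 2021.

[9] Y. Gao, R. Islamov, and S. U. Stich, "EControl: Fast distributed optimization with compression and error control," arXiv:2311.05645, 2023.

[10] D. Jhunjhunwala, A. Mallick, A. Gadhikar, S. Kadhe, and G. Joshi, "Leveraging spatial and temporal correlations in sparsified mean estimation," arXiv:2110.07751, 2021.

[11] P. Han, S. Wang, and K. K. Leung, "Adaptive gradient sparsification for efficient federated learning: An online learning approach," *ICDCS*, 2020.

[12] A. N. Sahu, A. Dutta, A. M. Abdelmoniem, T. Banerjee, M. Canini, and P. Kalnis, "Rethinking gradient sparsification as total error minimization," *NeurIPS*, 2021.

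[13] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," *NeurIPS*, 2022.

[14] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836, 2025.

[15] D. Berg Thomsen, A. Taylor, and A. Dieuleveut, "A tight theory of error feedback algorithms in distributed optimization," arXiv:2605.31594, 2026.

[16] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, 2020.

[17] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, 2023; arXiv:1912.02365.

[18] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

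[19] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," *ICML*, 2021.

[20] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.

## Appendix

### A. Proof of Theorem 1

#### 1) Proof of Lemma 1

Fix a client and put $\bar\kappa=\lceil\kappa\rceil\le2\kappa$. After round $t$, let $r\in\{1,\dots,\bar\kappa\}$ be the number of calls left in the current Periodic-$K$ cycle, where a completed cycle is replaced at once by a new one. Set $D_t(i)=r$ if this cycle has not yet visited $i$, and $D_t(i)=r+\bar\kappa$ otherwise. Define

$$
\|x\|_{(t)}^2=\sum_i\Big(1+\frac{D_t(i)}{2\bar\kappa}\Big)x(i)^2 .
$$

All weights lie in $[1,2]$.

A Periodic-$K$ call lowers $D(i)$ by one for every coordinate that it does not send. This includes the last call of a cycle, when each unsent coordinate moves from $\bar\kappa+1$ to $\bar\kappa$. Hence $\|e_t\|_{(t)}^2\le(1-\frac1{4\bar\kappa})\|u_t\|_{(t-1)}^2$.

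Top-$K$ leaves the weights unchanged and removes weighted mass at least $\|u_t\|^2/\kappa\ge\|u_t\|_{(t-1)}^2/(2\kappa)$. Random-$K$ does the same in conditional expectation. So with $\delta=1/(8\kappa)$, every policy satisfies

$$
\mathbb E\|e_t\|_{(t)}^2\le(1-\delta)\,\mathbb E\|e_{t-1}+\nabla f_n(\omega_t)+\xi_t\|_{(t-1)}^2 .
$$

The weights on the right are determined by the past, so the cross term with $\xi_t$ vanishes. Young's inequality with parameter $\delta/2$ gives

$$
\mathbb E\|e_t\|_{(t)}^2\le\Big(1-\frac\delta2\Big)\mathbb E\|e_{t-1}\|_{(t-1)}^2+\frac4\delta\,\mathbb E\|\nabla f_n(\omega_t)\|^2+2\sigma^2 .
$$

Summing over $t$ and using $e_0=0$ proves the lemma. ∎

#### 2) Proof of Theorem 1

Bars denote averages over clients. Following [6], [7], put $\tilde\omega_t=\omega_t-\eta\bar e_{t-1}$. By (1),

$$
\tilde\omega_{t+1}=\tilde\omega_t-\eta\big(\nabla F(\omega_t)+\bar\xi_t\big).
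$$

Use smoothness, $\eta\le1/(2L)$, and the inequality $-2\langle x,x'\rangle\le-\|x'\|^2+\|x-x'\|^2$. They give

$$
\mathbb EF(\tilde\omega_{t+1})\le\mathbb EF(\tilde\omega_t)-\frac\eta4\mathbb E\|\nabla F(\omega_t)\|^2+\frac{\eta^3L^2}2\mathbb E\|\bar e_{t-1}\|^2+\frac{L\eta^2\sigma^2}{2N}.
$$

Let $G=\frac1T\sum_t\mathbb E\|\nabla F(\omega_t)\|^2$. Lemma 1 and Assumption 2 imply

$$
G\le\frac{4\Delta}{\eta T}+\frac{2L\eta\sigma^2}N+2\eta^2L^2\big(1024\kappa^2(\zeta^2+G)+32\kappa\sigma^2\big).
$$

Since $\eta\le1/(64\kappa L)$, the coefficient of $G$ on the right is at most $\frac12$. Therefore

$$
G\le\frac{8\Delta}{\eta T}+\frac{4L\eta\sigma^2}N+4096\eta^2L^2\kappa^2\zeta^2+128\eta^2L^2\kappa\sigma^2
\le\Big(\frac12+\frac1{32}+\frac14+\frac1{128}\Big)\epsilon^2\le\epsilon^2 .
$$

∎

### B. Proof of Theorem 2

Given everything before an epoch, each table entry is refreshed in that epoch with probability at least $\frac12$. For random probes, a window of $Q$ rounds misses a given coordinate with probability at most $(1-p/\kappa)^Q\le e^{-8}$. For periodic probes, $Q\ge2\lceil\kappa\rceil\lceil1/p\rceil$, so each window contains a full cycle.

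At a refresh we have $e_{t'}^n(i)=e_{t''}^n(i)=0$ and $t''-t'\ge Q$. By (1), the new entry equals

$$
\partial_if_n(x_k)+\frac1{t''-t'}\sum_{t'<t\le t''}\xi_t^n(i).
$$

Write the table after epoch $k$ as $A_k^n+W_k^n$, separating the gradient part and the noise part of each entry's latest refresh. Both parts are zero before the first refresh.

*Noise part.* Each entry of $W_k^n$ is a linear combination of noise entries. Its coefficients are at most $1/Q$ and depend only on the probes. Conditionally on all probe seeds, the noises are still martingale differences and are conditionally independent across clients. Hence all cross terms vanish.

A noise entry from epoch $k'\le k$ contributes only if its table entry is not refreshed in epochs $k'+1,\dots,k$. Given the history through epoch $k'$, this has probability at most $2^{-(k-k')}$. Thus

$$
\mathbb E\|\bar W_k\|^2\le\frac1N\sum_{k'\le k}2^{-(k-k')}\frac{3Q\sigma^2}{Q^2}\le\frac{6\sigma^2}{NQ}. \tag{4}
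$$

*Gradient part.* Let $E_k=\frac1N\sum_n\mathbb E\|A_k^n-\nabla f_n(x_k)\|^2$. Before the first epoch, this error is at most $2\zeta^2+2\|\nabla F(0)\|^2\le2\zeta^2+4L\Delta$. The first $B_0+1$ epochs all use the model $0$, and each at least halves the error. So

$$
E_1\le2^{-B_0}(\zeta^2+2L\Delta)\le3L\Delta .
$$

For $k\ge2$, the refresh probability, Young's inequality and smoothness give

$$
E_k\le\tfrac34E_{k-1}+\tfrac32L^2\,\mathbb E\|x_k-x_{k-1}\|^2 .
$$

With $S=\sum_{k=1}^B\mathbb E\|x_{k+1}-x_k\|^2$, it follows that

$$
\sum_{k=1}^BE_k\le12L\Delta+6L^2S. \tag{5}
$$

*Descent.* For any step $x^+=x-\eta g$, smoothness gives the standard inequality (see [19])

$$
F(x^+)\le F(x)-\frac\eta2\|\nabla F(x)\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x^+-x\|^2+\frac\eta2\|g-\nabla F(x)\|^2 .
$$

In epoch $k$, the expectation of the last squared norm is at most $2E_k+2\mathbb E\|\bar W_k\|^2$. Sum over $k$ with $\eta=1/(4L)$, and use (4) and (5). The terms in $S$ cancel, leaving

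$$
\frac1B\sum_{k=1}^B\mathbb E\|\nabla F(x_k)\|^2\le\frac{32L\Delta}B+\frac{12\sigma^2}{NQ}\le\epsilon^2 .
$$

The algorithm uses $3Q(B+B_0)$ rounds, which is the stated bound. ∎

### C. Proof of Theorem 3

With $s=\sqrt{1+\|x\|^2}$, the Jacobian of $\rho$ is

$$
D\rho(x)=\frac{I-\rho\rho^\top}{s}. \tag{6}
$$

It has norm at most one, and its derivative is bounded by an absolute constant. We first record a fact about a single block.

**Lemma 5 (Alignment).** Let $v$ be a unit vector, let $\alpha\ge5$, and suppose $a=\langle v,\rho(x)\rangle\le\frac34$. Then $g=\rho(x)-\alpha D\rho(x)v$ has norm at least $\frac14$.

*Proof.* By (6),

$$
\langle g,v\rangle=a-\frac\alpha s(1-a^2),\qquad \langle g,\rho\rangle=1-\frac1{s^2}-\frac{\alpha a}{s^3}.
$$

If $a\le-\frac14$, then $\langle g,v\rangle\le-\frac14$. Otherwise $1-a^2\ge\frac7{16}$. If also $\alpha/s\ge\frac{16}7$, then $\langle g,v\rangle\le\frac34-1$. In the remaining case $s>7\alpha/16>2$, and

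$$
\langle g,\rho\rangle\ge1-\frac{1+12/7}{s^2}>\frac9{28}>\frac14 .
$$

Since $\|\rho\|<1$, the claim holds in each case. ∎

#### 1) Proof of Lemma 2

*Part 1.* We have $\Phi(0)=0$, $\sum_jw_j\le1$ and $H_j\in[-1,3]$. Hence $\Phi\ge-\beta J-15$, which bounds the gap.

For smoothness, take constants $\mu_1,\dots,\mu_J\in[-1,1]$, put $\mu_{J+1}=0$, and consider $U_\mu=\sum_j\mu_jw_j$. Run independent trials with success probabilities $\pi_1,\dots,\pi_J$. Let $X$ be the index of the last success, with $X=0$ if there is none. Then $w_j=\Pr(X=j-1)$, so $U_\mu=\mathbb E\mu_{X+1}$ is multilinear in $\pi$.

Changing the outcome of trial $k$ affects $X$ only if all later trials fail. Thus, for $k<l$,

$$
\Big|\frac{\partial U_\mu}{\partial\pi_k}\Big|\le2P_k,\qquad
\Big|\frac{\partial^2U_\mu}{\partial\pi_k\partial\pi_l}\Big|\le2P_{kl},
$$

where $P_k=\prod_{r>k}(1-\pi_r)$ and $P_{kl}=\prod_{r>k,\,r\ne l}(1-\pi_r)$. Moreover,

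$$
\sum_k\pi_kP_k\le1,\qquad\sum_{k<l}\pi_k\pi_lP_{kl}\le1, \tag{7}
$$

because the summands are the probabilities that the last success is $k$, and that the last two successes are $k$ and $l$, respectively.

A nonnegative function on $\mathbb R$ with bounded second derivative satisfies $(\Gamma')^2\le2\|\Gamma''\|_\infty\Gamma$. So, as a function of $z_k$, $\pi_k$ satisfies $\|\nabla\pi_k\|^2\le C\pi_k$ and $\|\nabla^2\pi_k\|\le C$. The blocks are disjoint, so (7) gives

$$
\|\nabla_zU_\mu\|^2\le4C\sum_k\pi_kP_k^2\le4C .
$$

The block-diagonal part of $\nabla_z^2U_\mu$ has operator norm at most $2C$. Its off-diagonal part has squared Frobenius norm at most $8C^2\sum_{k<l}\pi_k\pi_lP_{kl}^2\le8C^2$. Hence the gradient and Hessian of $U_\mu$ are bounded by absolute constants, uniformly in $\mu$.

Now let primes denote derivatives along any unit direction in $(y,z)$. Choosing $\mu$ to be a vector of signs shows that $\sum_j|w_j'|$ and $\sum_j|w_j''|$ are bounded by absolute constants. So are $|H_j|$, $|H_j'|$ and $|H_j''|$. Therefore

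$$
\Big(\sum_jw_jH_j\Big)''=\sum_j\big(w_j''H_j+2w_j'H_j'+w_jH_j''\big)
$$

is bounded by an absolute constant. The remaining terms of (2) act on disjoint blocks, and each has a Lipschitz gradient with an absolute constant. This proves Part 1.

*Part 2.* We have

$$
\nabla_y\Phi=\rho(y)-5\sum_jw_j\big(1+\Gamma'(b_j)(1+a_j)\big)D\rho(y)\theta_j. \tag{8}
$$

Its norm is at most $1+5(1+2\gamma)$.

*Part 3.* We have $\nabla_{z_j}\Phi=\rho(z_j)-\alpha_jD\rho(z_j)v_j$, where

$$
\alpha_j=2\beta\big(a_j-\tfrac14\big)_++5w_j\Gamma(b_j)+5\Gamma'(a_j)\sum_kH_k\frac{\partial w_k}{\partial\pi_j}.
$$

The last sum is a difference of two averages of numbers in $[-1,3]$, so its magnitude is at most $4$.

Suppose that $a_J\le\frac14$ and $\|\nabla\Phi\|<\frac14$. If some $a_j$ lies in $[\frac12,\frac34]$, then $\alpha_j\ge\beta/2-20\gamma=5$, contradicting Lemma 5. Hence every $\pi_j$ is $0$ or $1$, and every $\Gamma'(a_j)$ is zero.

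Since $\pi_0=1$ and $\pi_J=0$, exactly one index $j\le J$ has $w_j=1$, and all other weights vanish. This index has $\pi_j=0$, so $a_j<\frac12$. By (8) and Lemma 5, $b_j>\frac34$. Then $\Gamma(b_j)=1$ and $\alpha_j\ge5$. Lemma 5, applied to $z_j$, gives a contradiction.

*Part 4.* For $k\ge j$, the function $\pi_k$ vanishes near the given point, and $(a_k-\frac14)_+^2$ vanishes there together with its gradient. Hence $w_k$ vanishes nearby for $k>j$. These facts remain true after the replacements. The only remaining dependence on $v_j$ is through $\Gamma(b_j)(1+a_j)$, whose value and gradient vanish when $b_j\le\frac12$. ∎

#### 2) Proof of Lemma 3

By Lemma 2 and (3), the key part of each $g_t^n$ has $\ell_1$ norm at most $8C_0\epsilon\sqrt m\le4C_0\epsilon\sqrt d$. Successive transmissions of a coordinate are sums of its gradient entries over disjoint time intervals. So for each client,

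$$
\sum_{t=1}^T\ \sum_{i\text{ key}}|\hat g_t^n(i)|\le4C_0\epsilon\sqrt d\,T. \tag{9}
$$

We first count the key entries sent in Top-$K$ rounds.

*Plain instance.* The count is at most $KT=dT/\kappa$.

*Drift instance.* Let $r=\lfloor\kappa/2\rfloor\ge\kappa/4$, and note that $|\lambda_n|\ge\zeta/(2\sqrt d)$. In a round $t\ge r$, at least $d/2-(r-1)K\ge K$ decoys were not sent in the preceding $r-1$ rounds. Each of them has magnitude at least $r|\lambda_n|\ge\kappa\zeta/(8\sqrt d)$ in $u_t^n$. Every entry selected by Top-$K$ is at least as large. By (9), the count is at most

$$
(r-1)K+\frac{32C_0\,dT\epsilon}{\kappa\zeta}\le\frac d2+\frac{32C_0\,dT\epsilon}{\kappa\zeta}.
$$

*Noise instance.* Each of the $K$ fixed decoys has magnitude exactly $\sigma/\sqrt K$ in every $u_t^n$. Every entry selected by Top-$K$ is at least as large. By (9), the count is at most $4C_0dT\epsilon/(\sqrt\kappa\sigma)$.

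The chosen instance corresponds to a term of size at least $R_0/3$, so the count is at most $Cd(1+T/R_0)$. The other rounds add at most $pKT=pdT/\kappa$ entries in expectation. This proves the first claim.

Under a synchronized policy, induction on $t$ shows that clients with the same loss have the same entries of $u_t^n$ outside the decoys, and the same magnitudes on the decoys. They therefore select the same indices. Each instance has at most two distinct losses. ∎

#### 3) Proof of Lemma 4

We begin with a fact about linear measurements. Let $\theta$ be uniform on the unit sphere of $\mathbb R^m$. Suppose that a deterministic procedure reads $r\le m$ inner products $\langle\theta,x_1\rangle,\dots,\langle\theta,x_r\rangle$, where each $x_l$ has norm at most one and may depend on the earlier readings. We claim that

$$
\Pr\big(\text{some reading exceeds }\tfrac12\big)\le5^{r/2}(4/5)^{m/2}. \tag{10}
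$$

Orthonormalize the vectors as they are chosen, inserting a new orthogonal direction whenever one depends linearly on its predecessors. Given the coefficients of $\theta$ found so far, its remaining component is uniform on a sphere in the orthogonal complement. The $r$ coefficients therefore have the same joint law as the first $r$ coordinates of $\theta$.

A reading above $\frac12$ forces the sum of their squares to exceed $\frac14$. Writing $\theta$ as a normalized Gaussian vector, this event has probability $\Pr(3Z_1>Z_2)$, where $Z_1$ and $Z_2$ are independent chi-squared variables with $r$ and $m-r$ degrees of freedom. By Markov's inequality, it is at most

$$
\mathbb Ee^{(3Z_1-Z_2)/8}=2^r(5/4)^{-(m-r)/2}=5^{r/2}(4/5)^{m/2}.
$$

This proves (10).

Now condition on all seeds and on $\theta_k,v_k$ for $k<j$. This determines whether phase $j$ starts and, if it does, the entire state at its start. The key $\theta_j$ is still uniform.

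A *guess* consists of a set $S$ of at most $m/100$ key coordinates, together with a strategy for each client in each of the first $R$ rounds of the phase. There are at most $(100e)^{m/100}3^{NR}$ guesses. Let $S'$ consist of $S$ and all coordinates outside the key block, so that $|S'|\ge K$.

For each fixed guess we define a simulator. It first reads $\theta_j(i)$ for all $i\in S$. It then performs the following steps for $R$ rounds.

1. It runs the server on the simulated history to obtain a model, whose rescaled key block is $y$. It reads $b=\langle\theta_j,\rho(y)\rangle$.
2. It computes the losses, and the gradient entries in $S'$, with $v_j$ and all later hidden vectors set to zero. This is possible because $\theta_j$ enters only through $b$ and through the vector
$$
D\rho(y)\theta_j=\frac{\theta_j-b\rho(y)}{\sqrt{1+\|y\|^2}}
$$
in the key block, whose entries in $S$ are known. The noise is determined by the seeds and the simulated index sets.
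3. It updates each $u_t^n$ on $S'$ and applies the guessed strategy. For Top-$K$, it selects the $K$ largest entries within $S'$. For the other strategies, it takes the set prescribed by the seeds and uses zero for any value outside $S'$.

Suppose that phase $j$ is cheap. Take the guess that lists the strategies actually used and the set of key coordinates actually sent during the phase. Every index set sent during the phase lies in $S'$. In a Top-$K$ round, the $K$ largest entries overall are therefore also the $K$ largest within $S'$, with the same tie-breaking.

By induction, this simulator reproduces the auxiliary run up to and including the broadcast in the last round of the phase. Its reading in that round exceeds $\frac12$. The guess does not have to specify when, or by whom, each key coordinate is sent, because the simulator computes this.

Each simulator makes at most $R+m/100$ readings. By (10) and a union bound over the guesses, the phase is cheap with probability at most

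$$
(100e)^{m/100}\,3^{NR}\,5^{(R+m/100)/2}\,(4/5)^{m/2}\le e^{-0.047m+2NR}\le e^{-m/40}.
$$

∎

#### 4) Proof of Theorem 3

Treat $\hat\omega$ as the broadcast of round $T+1$. We exclude three events.

*A lock is guessed.* Let $\mathcal E_1$ be the event that, in some round $t\le T+1$ of the auxiliary run, the current phase is $j$ and $a_k>\frac14$ for some $k\ge j$.

The auxiliary run does not use $v_k$ until after the last broadcast of phase $k$. Until then it agrees with a run that is independent of $v_k$. For a uniform unit vector $v\in\mathbb R^\ell$ and fixed $\|x\|\le1$, the spherical cap bound [20] gives $\Pr(\langle v,x\rangle>\frac14)\le e^{-\ell/32}$. Since $J\le M$ and $T\le MR_p$, the condition on $d$ yields

$$
\Pr(\mathcal E_1)\le J(T+1)e^{-\ell/32}\le\tfrac18 .
$$

Outside $\mathcal E_1$, Part 4 of Lemma 2 and induction show that the true and auxiliary runs coincide, including their outputs.

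*A phase is cheap.* Call this event $\mathcal E_2$. The condition on $d$ gives $m\ge100NR$, and Lemma 4 gives $\Pr(\mathcal E_2)\le Je^{-m/40}\le\frac18$.

*Key traffic is large.* For a synchronized policy, choose one representative from each group in Lemma 3. Otherwise, let every client be a representative. There are at most $\nu$ representatives. By Lemma 3 and Markov's inequality, in the true run they send at most $C_1\nu d(1+T/R_p)$ key entries in total, except on an event $\mathcal E_3$ of probability at most $\frac18$.

Suppose that none of these events occurs. Every completed phase then either lasts more than $R$ rounds or contains more than $m/100$ key transmissions by representatives. Since $m\ge d/5$, the number of phases completed by round $T$ is at most

$$
\frac T{R_p}+500C_1\nu\Big(1+\frac T{R_p}\Big).
$$

We have $\nu\le M/C$ and $\nu T/R_p\le cM$. For sufficiently small $c$ and large $C$, this number is less than $J=\lfloor M/(64C_0^2)\rfloor$.

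Phase $J$ has therefore not been completed. Since $\mathcal E_1$ does not occur, the output has $a_J\le\frac14$. Part 3 of Lemma 2 and (3) give $\|\nabla F(\hat\omega)\|\ge2\epsilon$. This happens with probability at least $\frac58$, so the expected gradient norm, averaged over the hidden vectors, is at least $5\epsilon/4$. Some fixed choice of those vectors gives the required instance. ∎

### D. Proof of Theorem 4

Theorem 1 gives $T^*=O(M(R_0+V))$. For $p>0$, Theorem 2 and the condition on $\zeta$ give $T^*=O(M(\kappa/p+V))$. Choosing the better server gives $T^*=O(M(R_p+V))$.

A $p$-mixture is synchronized and has share at most $p$ over every horizon. Theorem 3 therefore gives $T^*=\Omega(MR_p)$, and in particular $T^*\ge1$.

For the remaining term we use the following result [17, Theorem 3]. There are absolute constants $c_1,c_2>0$ such that the following holds when $\epsilon\le c_1\sqrt{L\Delta}$ and the dimension is sufficiently large. Consider any randomized algorithm that queries exact function values and independent unbiased stochastic gradients of variance at most $\sigma^2$. For each $k<c_2L\Delta\sigma^2/\epsilon^4$, there are such an oracle and an $L$-smooth function with gap at most $\Delta$ for which the $k$th query point has expected gradient norm greater than $\epsilon$.

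Take $h=0$ and give all clients the same function and oracle. The whole $T$-round protocol is then an algorithm that makes $NT$ queries, and its output can be counted as one more query. Hence $NT^*+1\ge c_2L\Delta\sigma^2/\epsilon^4$. Since $T^*\ge1$, this gives $T^*=\Omega(MV)$. The two lower bounds together match the upper bound. ∎

### E. Proof of Corollary 1

Use the plain instance and take $R=\lceil\kappa\rceil$. All clients behave identically, and each sends at most $m+KT\le d(1+T/\kappa)$ key entries. This replaces Lemma 3.

If the first message is uncompressed, phase 1 is not cheap. For every other phase, and for phase 1 when the first message is compressed, the simulator of Lemma 4 still applies. Indeed, for $i\in S'$ it knows all past and current gradient entries at coordinate $i$, all earlier messages, and all broadcasts. It can therefore compute $u_t^n(i)$.

The proof of Theorem 3 now applies with $\nu=1$ and with $\kappa$ in place of $R_p$. ∎
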